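# n-PARAMETER FAMILIES AND THE CHOICE OF NORM

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $C$ be the space of real continuous functions on $[0,1]$. A class $F\subset C$ is an *$n$-parameter family* if arbitrary values at any $n$ distinct points are taken by exactly one of its members. Given a norm on $C$, we say that a class has the *uniqueness property* if it contains exactly one best approximation to each $g\in C$. Motzkin [11] and Tornheim [15] showed that in the uniform norm every $n$-parameter family, linear or not, has this property. Curtis [3, §5] found a different situation for the $L_p$ norms, $1<p<\infty$, on a finite point set. There uniqueness requires the values of the family on that set to form a convex set, and he proved that a convex $n$-parameter family is a translate of a linear one. We ask which norms behave in the first way and which in the second.

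For smooth norms, the convexity theorems of Efimov and Stechkin [5] and Vlasov [17] point to the second behavior. So does the theorem of Tsar'kov [16] that boundedly compact suns in $L_1$ are convex. These results do not cover nonsmooth norms in general. In particular they say nothing about a norm such as $\max|f|+\varepsilon\int|f|$, which is as close to the uniform norm as we please.

In §§3 and 4 the question is settled for all symmetric, that is, rearrangement invariant, norms. *If such a norm is not a multiple of the uniform norm and $n\ge2$, then an $n$-parameter family has the uniqueness property if and only if it is a translate of a linear family.* The restriction $n\geq 2$ cannot be dropped. The sufficiency extends Jackson's theorem [7] from $L_1$ to every symmetric norm; the closest earlier work known to us concerns the peak norms of Lapidot and Lewis [9] and Li and Watson [10]. The proof of necessity also shows that best rational approximation, with denominators of positive degree allowed, fails to be unique in every symmetric norm except the multiples of the uniform norm. For $L_p$, $1<p<\infty$, this is due to Efimov and Stechkin [5]. The idea of deducing nonuniqueness from Borsuk's theorem appears in Braess [2].

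In §5 we consider all norms dominated by a multiple of the uniform norm. We show that three properties are equivalent: uniqueness for all $n$-parameter families, strong uniqueness in the sense of Newman and Shapiro [12] for all linear ones, and an abstract form of the alternation theorem. In §6 we deduce that the monotone norms with these properties are exactly the weighted uniform norms. Periodic families are not considered.

**2. Properties of n-parameter families.** We write $\|f\|_\infty$ for the uniform norm and $\Pi$ for the polynomials of degree less than $n$. A function has *at most $n-1$ sign changes* on a set $S$ if there are no $n+1$ points of $S$ at which, from left to right, its values are nonzero and alternate in sign. Let $Z$ be the class of $h\in C$ with at most $n-1$ sign changes on $[0,1]$. The difference of two members of an $n$-parameter family lies in $Z$. For $h\in Z$, by choosing a zero of $h$ at each change of sign, we obtain a polynomial $p$ with

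$$0\ne p\in\Pi,\qquad hp\ge0,\qquad h=0\ \text{ at the zeros of }p. \tag{1}$$

We use two known facts about an $n$-parameter family $F$.

(T) Let $f_k,f\in F$. If $x_i^{(k)}\to x_i$ and $f_k(x_i^{(k)})\to f(x_i)$ for $n$ distinct points $x_i$, then $f_k\to f$ uniformly ([15]; [3, Theorem 1]).

(M) The difference of two distinct members of $F$ has at most $n-1$ zeros, even when each interior zero without change of sign is counted twice [3, Theorem 2].

Fix nodes $0=x_1<\dots<x_n$, with $x_n=1$ if $n\ge2$. For $y\in R^n$ let $f_y\in F$ be defined by $f_y(x_i)=y_i$. By (T) it depends continuously on $y$.

LEMMA 1. *Let $\{f_k\}$ be a sequence in an $n$-parameter family $F$. Either a subsequence converges uniformly to a member of $F$, or there is a set $X$ of at most $n-1$ points such that, along a subsequence, $|f_k|\to\infty$ uniformly on each closed set disjoint from $X$.*

*Proof.* Call $x$ good for a subsequence if along it there are points $x^{(k)}\to x$ for which $f_k(x^{(k)})$ converges. Suppose the points of a finite set $X$, initially empty, are good. If $|f_k|$ fails to tend to infinity uniformly on some closed set disjoint from $X$, then a further subsequence has a good point in that set, and we add this point to $X$. Either the process stops with fewer than $n$ points, or (T) applies.

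LEMMA 2. *Let $V$ be a linear $n$-parameter family. If $e\in C$ has no zeros and at most $n-1$ sign changes on a closed set $S$, then $ev>0$ on $S$ for some $v\in V$.*

*Proof.* If $S$ has at most $n$ points we interpolate. Otherwise the alternation theorem for closed sets [3, §3] shows that $0$ is not a best uniform approximation to $\operatorname{sgn}e$ on $S$. Hence $|\operatorname{sgn}e-v|<1$ on $S$ for some $v\in V$.

**3. Linear families in a symmetric norm.** Let $f^*$ be the decreasing rearrangement of $|f|$, and let $|E|$ be the Lebesgue measure of $E$. For $0<u\le1$ we have the standard formulas

$$K_u(f)\equiv\int_0^uf^*=\max_{|E|=u}\int_E|f|=\min_{\lambda\ge0}\Big(u\lambda+\int_0^1(|f|-\lambda)_+\Big). \tag{2}$$

If $\lambda$ gives the minimum, then $|f|\ge\lambda$ on a set of measure at least $u$.

A norm on $C$ is *symmetric* if it is the restriction of a rearrangement invariant Banach function norm on $[0,1]$. The $L_p$, Orlicz, Lorentz and Marcinkiewicz norms are examples, as are their finite sums and maxima. All we use is that the norm is defined for bounded measurable functions and has the following two properties [1, Chapter 2, §4, and Chapter 1, §1].

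(S1) If $K_u(f)\le K_u(g)$ for all $u$, then $\|f\|\le\|g\|$.

(S2) If $f_k\to f$ almost everywhere, then $\|f\|\le\liminf\|f_k\|$.

In the proofs we normalize so that $\|1\|=1$. Then $\int|f|\le\|f\|\le\|f\|_\infty$.

THEOREM 1. *A linear $n$-parameter family $V$ has the uniqueness property in every symmetric norm.*

*Proof.* Existence is clear. If uniqueness fails, there are $e\in C$ and $0\ne v\in V$ with
$$\|e+v\|=\|e-v\|=\|e\|=\operatorname{dist}(e,V)>0.$$
Put $Q_u=K_u/u$ and $Q_0=\|\cdot\|_\infty$. Each $Q_u$ is a norm, and $Q_u(f)$ is continuous for $0\le u\le1$. The function $r=\frac12((e+v)^*+(e-v)^*)$ satisfies $\|r\|\le\|e\|$ and
$$Q_u(r)=\tfrac12\big(Q_u(e+v)+Q_u(e-v)\big)\ge Q_u(e).$$
Let $U$ be the closed set of $u\in[0,1]$ for which equality holds. We shall find one $v'\in V$ such that for each $u\in U$

$$Q_u(e-tv')<Q_u(e)\quad\text{for some }t>0. \tag{3}$$

This is enough. The open sets $\{u: Q_u(e-tv')<Q_u(r)\}$, $t>0$, then cover $[0,1]$, and by convexity they increase as $t$ decreases. So one of them is all of $[0,1]$. For that $t$ there is a $\theta<1$ with $Q_u(e-tv')\le\theta Q_u(r)$ for all $u$. By (S1), $\|e-tv'\|\le\theta\|e\|$, which is a contradiction.

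If $U$ is empty take $v'=0$. Otherwise let $a=\max U$. If $a>0$, let $\lambda_\pm$ give the minimum in (2) for $K_a(e\pm v)$. If $a=0$, let $\lambda_\pm=\|e\pm v\|_\infty$. Write $\lambda_\pm=\lambda\pm c$. We have pointwise
$$2(|e|-\lambda)_+\le(|e+v|-\lambda_+)_++(|e-v|-\lambda_-)_+ .$$
When $a>0$, integration and the fact that $a\in U$ show that equality holds everywhere and that $\lambda$ gives the minimum for $K_a(e)$. When $a=0$ we have $\lambda=\|e\|_\infty$ and both sides vanish. In either case $\{|e|\ge\lambda\}$ is nonempty and has measure at least $a$, and $|e\pm v|\le\lambda\pm c$ wherever $|e|=\lambda$. Consequently

$$v=c\ \text{ where }e=\lambda,\qquad v=-c\ \text{ where }e=-\lambda. \tag{4}$$

We need one observation. Let $b>0$, suppose $S_b=\{|e|\ge b\}$ is nonempty, and suppose $ev'>0$ on $S_b$. Then (3) holds for all $u\le|S_b|$. Indeed there is an $\eta\in(0,b)$ with $v'\operatorname{sgn}e\ge\eta$ on $S_{b-\eta}$. Hence $|e-tv'|\le\max(|e|,b)-\eta t$ everywhere for small $t$, while $Q_u(\max(|e|,b))=Q_u(e)$.

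Suppose $\lambda>0$. If $e$ had $n$ sign changes on $S_\lambda$, there would be $n$ nonoverlapping intervals with $e=\lambda$ at one end and $e=-\lambda$ at the other. By (4), $v$ would vanish inside each of them if $c\ne0$, and at the left end of each if $c=0$. This is impossible. Lemma 2 and the observation now give $v'$.

Suppose $\lambda=0$. Then $c=0$, and by (4) $e$ has at most $n-1$ zeros. For small $b>0$, Lemma 2 gives $v_b\in V$ with $\|v_b\|_\infty=1$ and $ev_b>0$ on $S_b$. A limit point $v_0$ as $b\to0$ satisfies $ev_0\ge0$ and has finitely many zeros. Choose $\varepsilon>0$ so that $\int_E|v_0|\ge2\varepsilon$ whenever $|E|\ge\frac12$. Fix $b>0$ with $|S_b|\ge\frac12$, and put $v'=v_0+\varepsilon v_b$. For $u\le\frac12$ the observation gives (3). Since $e\ne0$ almost everywhere, $|e-tv'|=|e|-tv'\operatorname{sgn}e+o(t)$ in $L_1$. Thus for $u\ge\frac12$ we have $K_u(e-tv')\le K_u(e)-\varepsilon t+o(t)$, and (3) holds again.

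**4. Nonlinear families in a symmetric norm.** Let $S^n$ be the unit sphere in $R^{n+1}$. By an *odd sphere of functions* we mean a map $w\mapsto e_w$ of $S^n$ into $C$, continuous for the uniform norm, with $e_{-w}=-e_w$. We consider classes $F\subset C$ such that

(i) the difference of any two members of $F$ lies in $Z$;

(ii) each sequence in $F$ which is bounded in $L_1$ has a subsequence converging almost everywhere to a member of $F$.

Every $n$-parameter family satisfies (i) and, by Lemma 1, also (ii). Best approximations from such a class exist by (ii) and (S2).

LEMMA 3. *Suppose $F$ satisfies* (i) *and* (ii)*, contains $0$, and has the uniqueness property in a symmetric norm. Then every odd sphere of functions contains an $e$ such that $\|e\pm f\|\ge\|e\|$ for all $f\in F$.*

*Proof.* Let $Pg$ be the best approximation to $g$, and let $T(g)\in R^n$ have the coordinates
$$\int_0^1x^j\arctan (Pg)(x)\,dx,\qquad j=0,\dots,n-1.$$
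Let $g_k\to g$ uniformly. Since $\|Pg_k\|\le2\|g_k\|$, every subsequence of $\{Pg_k\}$ has a refinement converging almost everywhere to a member of $F$. By (S2) and uniqueness this member is $Pg$. Hence $T$ is continuous.

By the Borsuk–Ulam theorem [4, §4], $T(e)=T(-e)$ for some $e=e_w$. The function $\arctan Pe-\arctan P(-e)$ lies in $Z$ and is orthogonal to $\Pi$ in $L_2$, so by (1) it vanishes. Thus $Pe=P(-e)=f$, say. Both $\|e-f\|$ and $\|e+f\|$ are at most $\|e\|$, and their sum is at least $2\|e\|$. So both equal $\|e\|$, and $0$ is a best approximation to $e$ and to $-e$.

The next lemma is the main step. We let $\chi_\delta$ denote the characteristic function of $[0,\delta]$.

LEMMA 4. *Let the norm be symmetric and not a multiple of the uniform norm. Let $f_0,\dots,f_n\in C$ be linearly independent. Assume either that $f_1(0)=\dots=f_n(0)=0$, or that $\|\chi_\delta\|\to0$ as $\delta\to0$. Then there is an odd sphere of functions such that, for each $w$, $\|e_w-f\|<\|e_w\|$ for some $f\in\{\pm f_0,\dots,\pm f_n\}$.*

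*Proof.* The signs of $e_w$ will vary over a sphere, as in the theorem of Hobby and Rice [6]. Its modulus will be largest near $0$ and will oscillate rapidly elsewhere. The oscillation makes up for the lack of smoothness of the norm.

We may assume $\|f_i\|_\infty\le1$ and $f_0(0)\ge0$. If $\|\chi_\delta\|=1$ for all $\delta$, then $\|f\|\ge f^*(\delta)$ for all $f$ and $\delta$, and the norm is uniform. Hence there is a $\gamma\in(0,\frac12]$ such that for all small $\delta$

$$(1+2\gamma)\|\chi_\delta\|\le1-\gamma. \tag{5}$$

We first fix the signs. Choose polynomials $p_0,\dots,p_n$ such that $1,p_0,\dots,p_n$ are linearly independent. For $w=(w_0,\dots,w_n)\in S^n$ put
$$p_w=\sum w_ip_i,\qquad m_i(w)=\int_0^1f_i\operatorname{sgn}p_w .$$
The $m_i$ are odd and continuous, and
$$\sum w_im_i(w)\ge\int\Big|\sum w_if_i\Big|-2\int\Big|\sum w_i(f_i-p_i)\Big|.$$
Take each $p_i$ so close to $f_i$ that the right side is positive on $S^n$. Then $2\beta\equiv\min_w\max_i|m_i(w)|$ lies in $(0,1]$. Put $q_w=p_w+\Lambda m_0(w)$, where $2\beta\Lambda>\max_w\|p_w\|_\infty$.

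Choose $\varepsilon\in(0,1]$ and $\delta\in(0,\beta]$ so that (5) holds and

$$4\varepsilon\|\chi_\delta\|<\beta\gamma,\qquad f_0\ge-\varepsilon\ \text{ and }\ |f_1|,\dots,|f_n|\le\varepsilon\ \text{ on }J=[0,\delta]. \tag{6}$$

To do so, take $\varepsilon=\beta\gamma/5$ under the first hypothesis or $\varepsilon=1$ under the second, and then take $\delta$ small. Let $r_w=q_w$ on $J$ and $r_w=p_w$ on $(\delta,1]$, and put $\sigma_w=\operatorname{sgn}r_w$. The $p_w$ and $q_w$ range over a compact set of nonconstant polynomials. Therefore $w\mapsto\sigma_w$ is continuous into $L_1$, and the measure of $\{|r_w|<1/L\}$ tends to $0$ uniformly in $w$ as $L\to\infty$.

For each $w$ select an $i$ with $|m_i(w)|\ge2\beta$, and put $f=f_i\operatorname{sgn}m_i(w)$ and $\xi=\sigma_wf$. These functions $\xi$ lie in a compact subset of $L_1$. They satisfy $|\xi|\le1$ and $\int_\delta^1\xi\ge2\beta-\delta\geq\beta$, so that

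$$\int_\delta^1(\xi-\beta)\ge0. \tag{7}$$

We next fix the modulus. Let $Y=1+2\gamma$ on $J$. Divide $(\delta,1]$ into $M$ equal intervals, and on each let $Y$ rise linearly from $1$ to $1+\gamma$ and return linearly to $1$. Put $t=\gamma\varepsilon\delta/3$, and let
$$Y'=Y+2t\varepsilon\ \text{ on }J,\qquad Y'=Y-t\beta\ \text{ on }(\delta,1].$$
Since $1\le Y\le2$,
$$0\le Y'\le(1-\tfrac12t\beta)Y+t\big(\tfrac12\beta(1+2\gamma)+2\varepsilon\big)\chi_\delta .$$
By (5), (6) and $\|Y\|\ge1$ it follows that

$$\|Y'\|\le\|Y\|-\tfrac12t\beta\gamma+2t\varepsilon\|\chi_\delta\|<\|Y\|. \tag{8}$$

With $\tau(y)=\max(-1,\min(1,y))$, define
$$e_w(x)=Y(x)\,\tau(L|x-\delta|)\,\tau(Lr_w(x)).$$
This is an odd sphere of functions. Moreover $e_w=Y\sigma_w$ outside a set whose measure tends to $0$ uniformly in $w$ as $L\to\infty$. We claim that for a suitable $M$, all large $L$, and all $w$,

$$\int_0^1(|e_w-tf|-\lambda)_+\le\int_0^1(Y'-\lambda)_+\qquad(\lambda\ge0). \tag{9}$$

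On $J$ we have

$$|e_w-tf|\le1+2\gamma+t\varepsilon=Y'-t\varepsilon. \tag{10}$$

If $i\ge1$ this is clear from (6). If $i=0$, then $q_w$ has the sign of $m_0(w)$ throughout $J$. So $e_w-tf=\pm(|e_w|-tf_0)$ there, and (6) again gives (10). Off $J$ we have $|e_w-tf|\le1+2\gamma$. This proves (9) for $\lambda\ge1+2\gamma$.

For $0\le\lambda\le1+2\gamma$, (10) gives a saving of $t\varepsilon\delta=3t^2/\gamma$ in the integral over $J$. It therefore suffices to prove

$$\int_\delta^1(|e_w-tf|-\lambda)_+\le\int_\delta^1(Y'-\lambda)_++3t^2/\gamma. \tag{11}$$

Let $G(\lambda)=\int_0^1(1+\gamma s-\lambda)_+\,ds$. Its derivative is nonpositive and has Lipschitz constant $1/\gamma$. Almost everywhere $|Y\sigma_w-tf|=Y-t\xi$, and as $M\to\infty$
$$\int_\delta^1(Y-t\xi-\lambda)_+\to\int_\delta^1G(\lambda+t\xi).$$
Indeed the convergence is clear for step functions $\xi$. Both sides are Lipschitz in $\lambda$ and in $\xi\in L_1$, uniformly in $M$, so it holds uniformly on compact sets of $(\lambda,\xi)$. By Taylor's formula,
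$$G(\lambda+t\xi)\le G(\lambda+t\beta)+t(\xi-\beta)G'(\lambda+t\beta)+2t^2/\gamma .$$
Integrating and using (7), we get
$$\int_\delta^1G(\lambda+t\xi)\le(1-\delta)G(\lambda+t\beta)+2t^2/\gamma=\int_\delta^1(Y'-\lambda)_++2t^2/\gamma .$$
Now fix $M$ large and then take $L$ large. This gives (11), and hence (9).

By (9), (2) and (S1), $\|e_w-tf\|\le\|Y'\|$. On the other hand $\|e_w\|>\|Y'\|$ for all $w$ when $L$ is large. Otherwise a sequence of functions $|e_w|$ of norm at most $\|Y'\|$ would tend to $Y$ almost everywhere, contrary to (S2) and (8). Thus $\|e_w-tf\|<\|e_w\|$, and $e_w/t$ is the required sphere.

THEOREM 2. *Let the norm be symmetric and not a multiple of the uniform norm, and let $n\ge2$. An $n$-parameter family $F$ has the uniqueness property if and only if it is a translate of a linear $n$-parameter family. If the norm is not equivalent to the uniform norm, this holds for $n=1$ as well.*

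*Proof.* The sufficiency is Theorem 1. Suppose $F$ has the uniqueness property and $n\geq2$. Fix $\hat f\in F$. Let $F'=F-\hat f$, and let $H$ consist of the members of $F'$ which vanish at $0$.

If $H$ contained $n$ linearly independent functions $f_1,\dots,f_n$, we could adjoin an $f_0\in F'$ with $f_0(0)=1$, and Lemma 4 would contradict Lemma 3. So the span of $H$ has dimension at most $n-1$. Evaluation at $x_2,\dots,x_n$ maps $H$ onto $R^{n-1}$. It is therefore one to one on the span, and $H$ equals its span.

Since $\hat f$ was arbitrary, $f_y$ is an affine function of $(y_2,\dots,y_n)$ for each fixed $y_1$. By reflection of the interval it is affine in $(y_1,\dots,y_{n-1})$ for each fixed $y_n$. As $n\ge2$, it follows that $f_y(x)$ is a polynomial in $y$ of degree at most one in each variable.

Let $x$ be different from the nodes. Then $\partial f_y(x)/\partial y_i$ never vanishes, for otherwise two members of $F$ would agree at $x$ and at $n-1$ nodes. But a nonconstant polynomial of degree at most one in each variable has a real zero. So these derivatives do not depend on $y$. Hence $f_y$ is affine in $y$, and $F$ is a translate of a linear family.

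Finally, $\|f\|\ge f^*(\delta)\|\chi_\delta\|$ for every $f$. So if the norm is not equivalent to the uniform norm, then $\|\chi_\delta\|\to0$. Lemmas 3 and 4 then show, for any $n\geq1$, that the span of $F'$ has dimension at most $n$. As above, $F'$ equals its span.

The case $n=1$ is a true exception. Take the norm $\|f\|_\infty+\frac13\int|f|$ and the family $f_y(x)=y+x\max(y,0)$, which is not a translate of a linear one. Given $g$, choose $y_0$ with $\max(g-f_{y_0})=\max(f_{y_0}-g)$. In passing from $y_0$ to $y$, the first term of the error increases by at least $|y-y_0|$ and the second decreases by at most $\frac23|y-y_0|$. So this family has the uniqueness property.

COROLLARY. *Let $k\ge0$ and $l\ge1$, and let $\mathcal R$ consist of the quotients $p/q$ of polynomials with $\deg p\le k$, $\deg q\le l$ and $q>0$ on $[0,1]$. In any symmetric norm which is not a multiple of the uniform norm, some continuous function has at least two best approximations from $\mathcal R$.*

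*Proof.* Condition (i) holds with $n=k+l+1$. For (ii), let $p_j/q_j$ be bounded in $L_1$, with $\|q_j\|_\infty=1$. Then $p_j$ is bounded in $L_1$, so along a subsequence $p_j\to p$ and $q_j\to q\ne0$. By Fatou's lemma $p/q$ is integrable, so after cancellation it belongs to $\mathcal R$.

The class $\mathcal R-1$ contains $0$ and the functions $(1+jx)^{-1}-1$, $j=1,\dots,n+1$. These are linearly independent and vanish at $0$. Best approximations exist, and by Lemmas 3 and 4 they are not always unique.

**5. Approximation in an arbitrary norm.** We now fix $n\geq 1$ and assume only that the norm is dominated by a multiple of the uniform norm. We may suppose $\|f\|\le\|f\|_\infty$. For $e\in C$ let $\partial(e)$ be the set of measures $\mu$ with $\mu(e)=\|e\|$ and $\mu(f)\le\|f\|$ for all $f\in C$. Recall that
$$D(e;h)\equiv\lim_{t\to0+}\frac{\|e+th\|-\|e\|}{t}=\max_{\mu\in\partial(e)}\mu(h)\le\|e+h\|-\|e\|.$$

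For a finite dimensional subspace $V$ write $e\perp V$ if $0$ is a best approximation to $e$ from $V$. This means that $D(e;v)\ge0$ on $V$. We say $V$ has the *strong uniqueness property* if for each $e\perp V$ there is a $\kappa>0$ with $\|e+v\|\ge\|e\|+\kappa\|v\|$ for all $v\in V$. Equivalently, $D(e;v)>0$ whenever $e\perp V$ and $0\ne v\in V$. For a survey see [8].

Let
$$A=\{e\in C:\ \|e+h\|\ge\|e\|\ \text{ for all }h\in Z\}.$$
This set is closed under multiplication by scalars, and $A\cap Z=\{0\}$. For the uniform norm it consists of the functions which attain their norm with alternating signs at $n+1$ points. Condition (d) below is thus an alternation theorem: best approximations are recognized from the error alone, without reference to the family.

THEOREM 3. *For a norm dominated by a multiple of the uniform norm, the following are equivalent.*

(a) *Every $n$-parameter family has the uniqueness property.*

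(b) *Every linear $n$-parameter family has the strong uniqueness property.*

(c) *If $e\perp\Pi$, then $e\in A$.*

(d) *For every $n$-parameter family $F$ and every $g\in C$, a function $f\in F$ is a best approximation to $g$ if and only if $g-f\in A$.*

The proof is contained in four lemmas.

LEMMA 5. *Each of* (a) *and* (b) *implies* (c)*.*

*Proof.* Consider the products $\omega p$, where $0\ne p\in\Pi$ and $\omega\in C$ is positive and equal to $1$ near the zeros of $p$. These are uniformly dense in $Z$. For, given $h\in Z$, take $p$ as in (1) and put
$$\omega=1-\theta+\theta(|h|+\eta)/|p|.$$
Here $\eta>0$ is small, and $\theta$ is a continuous function with values in $[0,1]$ which vanishes near the zeros of $p$ and equals $1$ outside a small neighborhood of them. Then $\omega p-h=(1-\theta)(p-h)+\theta\eta\operatorname{sgn}p$ is small. So it suffices to show $\|e+\omega p\|\ge\|e\|$ when $e\perp\Pi$.

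Assume (b). For $0\le s\le1$ put $\omega_s=1-s+s\omega$, and let $\Gamma(s)$ be the minimum of $D(e;\omega_sq)$ over $q\in\Pi$ with $\|q\|_\infty=1$. The function $\Gamma$ is continuous. It never vanishes, by strong uniqueness for $\omega_s\Pi$. Since $\Gamma(0)\ge0$ we have $\Gamma(1)>0$, and so $e\perp\omega\Pi$.

Assume (a). Choose $\eta>0$ smaller than both $|p|$ and $\omega|p|$ on the closure of $\{\omega\ne1\}$. Put $k=(\omega|p|-\eta)/(|p|-\eta)$ on this closure and $k=1$ elsewhere. Then $k$ is continuous and positive. With $k_s=1-s+sk$ define
$$\psi_s(x,y)=\begin{cases}y,&|y|\le\eta,\\ \big(\eta+k_s(x)(|y|-\eta)\big)\operatorname{sgn}y,&|y|>\eta.\end{cases}$$
Each $\psi_s(x,\cdot)$ is a homeomorphism of the line. So the functions $\psi_s(x,q(x))$, $q\in\Pi$, form an $n$-parameter family $F_s$. Each $F_s$ contains $0$, $F_0=\Pi$, and $F_1$ contains $\omega p$.

Let $q_s\in\Pi$ give the best approximation to $-e$ from $F_s$. The difference $\psi_s(\cdot,q)-k_sq$ is uniformly bounded, and $\|k_sq\|\ge c\|q\|_\infty$ with $c>0$ independent of $s$ and $q$. Hence $q_s$ is bounded, and by uniqueness it is continuous in $s$. If $\|q_s\|_\infty\le\eta$, then $\|e+q_s\|\le\|e\|$, and $q_s=0$ by uniqueness for $\Pi$. Since $q_0=0$, continuity gives $q_1=0$. Therefore $\|e+\omega p\|\ge\|e\|$.

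LEMMA 6. *If $e\in A$ and $v$ is a nonzero member of a linear $n$-parameter family $V$, then $D(e;v)>0$.*

*Proof.* We may assume $e\ne0$. Let $X$ be the set of zeros of $v$, and let $u\in V$ agree with $e$ on $X$. Choose $\varphi\in C$ vanishing near $X$ with $\|e-u-\varphi\|\le\frac12\|e\|$. For small $\eta>0$ the function $h=v-\eta u-\eta\varphi$ has everywhere the sign of $v-\eta u$, so $h\in Z$. For $t>0$,
$$e+tv=(1+t\eta)e+th-t\eta(e-u-\varphi).$$
Hence $\|e+tv\|\ge\|e\|+\frac12t\eta\|e\|$.

When (c) holds, Lemma 6 shows that each $g$ has a unique best approximation $Pg$ from $\Pi$. The map $P$ is odd and continuous, and $Pg=0$ if and only if $g\in A$.

LEMMA 7. *Assume* (c)*. If $e\in A$ and $h$ is the difference of two distinct members of an $n$-parameter family, then $\|e+h\|>\|e\|$.*

*Proof.* We may assume $e\ne0$. We first find a weak-star compact set $\Phi\subset\partial(e)$, lying in a finite dimensional space, such that

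$$\max_{\mu\in\Phi}\mu(h')\ge0\qquad\text{for all }h'\in Z. \tag{12}$$

By Mazur's theorem [13, Theorem 1.20], a continuous convex function on a separable Banach space has a unique subgradient at each point of a dense set. Apply this to $\operatorname{dist}(\cdot,\Pi)$ on $(C,\|\cdot\|_\infty)$, and let $g_k\to e$ uniformly through such points. Then $e_k=g_k-Pg_k$ lies in $A$ and tends uniformly to $e$. A member of $\partial(e_k)$ which annihilates $\Pi$ is a subgradient at $g_k$, so there is at most one such member.

By Lemma 6 the restrictions to $\Pi$ of the members of $\partial(e_k)$ fill a neighborhood of $0$. Suppose $\mu,\mu'\in\partial(e_k)$ agree on $\Pi$. Choose $s>0$ and $\mu''\in\partial(e_k)$ with $\mu''=-s\mu$ on $\Pi$. Then $(s\mu+\mu'')/(1+s)$ and $(s\mu'+\mu'')/(1+s)$ both annihilate $\Pi$, so $\mu=\mu'$. Thus the convex set $\partial(e_k)$ has dimension $n$, and any $n+2$ of its members are linearly dependent.

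These sets lie in the unit ball of measures, which is compact and metrizable in the weak-star topology. A subsequence of them converges in the Hausdorff metric to a compact set $\Phi$. Passing to the limit, we see that $\Phi\subset\partial(e)$, that (12) holds, and that any $n+2$ members of $\Phi$ are linearly dependent. Since $\Phi$ is bounded and finite dimensional, there is a finite positive measure $\nu$ with $|\mu|\le\nu$ for all $\mu\in\Phi$.

Suppose now that $\|e+h\|\le\|e\|$. Then $\mu(h)\le0$ on $\Phi$. Let $X$ be the set of zeros of $h$, and choose a neighborhood $N$ of $X$ with $3\|e\|_\infty\,\nu(N\setminus X)<\|e\|$. Let $\theta\in C$, $0\le\theta\le1$, vanish near $X$ and equal $1$ off $N$. Take $\eta>0$ so small that $h-\eta\theta e$ has everywhere the sign of $h$.

We alter this function on disjoint intervals in $N$ about the points $z\in X$, so short that $\theta=0$ and $|h|\le\eta\|e\|_\infty$ on them. On each, we first multiply by a continuous cutoff which vanishes on a smaller interval about $z$. We then add a tent function, supported in the smaller interval, with extreme value $-\eta e(z)$ at $z$.

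The resulting $h'\in C$ equals $h-\eta e$ on $X$ and off $N$, and differs from it by at most $3\eta\|e\|_\infty$ elsewhere. It has one sign on each of the smaller intervals, and $hh'\ge0$ outside them. An interior zero at which $h$ does not change sign thus contributes at most two sign changes to $h'$, and any other zero at most one. By (M), $h'\in Z$. But for all $\mu\in\Phi$,
$$\mu(h')\le\mu(h)-\eta\|e\|+3\eta\|e\|_\infty\,\nu(N\setminus X)<0,$$
which contradicts (12).

LEMMA 8. *Assume* (c)*. Then every $n$-parameter family $F$ meets $A$.*

*Proof.* We first show that $\|f_y\|\to\infty$ as $|y|\to\infty$. If not, there is a sequence $f_k\in F$, bounded in norm, which satisfies the second alternative of Lemma 1 with some set $X$. As $A$ contains all multiples of $x^n-P(x^n)$, we may choose $e\in A$ with $\|e\|>1+\sup\|f_k\|$. Let $f\in F$ agree with $e$ on $X$. Choose $\varphi\in C$ vanishing near $X$ with $\|f-e-\varphi\|\le1$. For large $k$ the function $h=f_k-f+\varphi$ has everywhere the sign of $f_k-f$, so $h\in Z$. Then
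$$\|f_k\|=\|e+h+(f-e-\varphi)\|\ge\|e\|-1,$$
a contradiction.

Now write $f_0$ for $f_y$ with $y=0$, and take a sphere $|y|=R$ on which $\|f_y\|>\|f_0\|$. For $0\le s\le1$, neither $P(f_y-sf_0)$ nor $P(f_y-f_{-sy})$ vanishes on this sphere. For the second map this follows from $A\cap Z=\{0\}$. For the first, $f_y-sf_0\in A$ would give $\|f_y-sf_0\|\le\|f_0-sf_0\|$, and hence $\|f_y\|\le\|f_0\|$.

So on the sphere the map $y\mapsto Pf_y$ is homotopic in $\Pi\setminus\{0\}$ to the odd map $y\mapsto P(f_y-f_{-y})$. By Borsuk's theorem [4, §4] its degree is odd. Hence $Pf_y=0$ for some $y$ inside the sphere.

*Proof of Theorem 3.* Clearly (d) implies (c), and by Lemma 5 so do (a) and (b). Assume (c). By Lemma 8 the $n$-parameter family $g-F$ has a member in $A$. By Lemma 7 any such member has smaller norm than all the others. This gives (a) and (d). Finally (b) follows from (d) and Lemma 6.

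The conditions of Theorem 3 can hold for norms quite unlike the uniform norm. An example is $\|f\|=\max_{a<b}|\int_a^bf|$; compare Pinkus and Shisha [14]. If $0\ne e\perp\Pi$, Chebyshev's theorem, applied to a primitive of $e$, gives $n+1$ consecutive intervals over which the integral of $e$ is alternately $\pm\|e\|$. If $\|e+h\|<\|e\|$, the integrals of $h$ over these intervals alternate in sign, and $h\notin Z$. So (c) holds.

**6. Monotone norms.** A norm on $C$ is *monotone* if $|f|\le|g|$ implies $\|f\|\le\|g\|$. Such a norm is dominated by $\|1\|\,\|\cdot\|_\infty$, so Theorem 3 applies.

THEOREM 4. *Let the norm be monotone and fix $n\ge1$. Every $n$-parameter family has the uniqueness property if and only if there is a bounded, nonnegative, upper semicontinuous function $W$ such that*
$$\|f\|=\max_{0\le x\le1}W(x)|f(x)|\qquad\textit{for all }f\in C.$$

*Proof.* Suppose the norm has this form, and let $0\ne e\perp\Pi$. The set $S$ where $W|e|=\|e\|$ is closed. If $e$ had at most $n-1$ sign changes on $S$, Lemma 2 would give $p\in\Pi$ with $ep>0$ on $S$. For some $\eta>0$ and all small $t>0$ we would have $|e-tp|\le(1-\eta t)|e|$ on a fixed open neighborhood of $S$. Outside it the maximum of $W|e|$ is less than $\|e\|$. So $\|e-tp\|<\|e\|$ for small $t$, which is impossible. Hence $e$ alternates in sign at $n+1$ points of $S$. If $\|e+h\|<\|e\|$, then $h$ alternates there also. This proves (c), and so (a).

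Conversely assume (a), and hence (d). Let $f_0,\dots,f_n\geq0$ have norm $1$ and be supported in disjoint closed intervals $I_0,\dots,I_n$, numbered from left to right. We assert that $\|\sum f_i\|=1$.

On the unit sphere of their span, the functional $\sum c_if_i\mapsto\sum c_i$ attains its maximum at some $g=\sum c_if_i$ with all $c_i\ge0$. By the Hahn–Banach theorem a positive multiple of this functional extends to a measure $\mu\in\partial(g)$. Monotonicity gives $|\mu|(|f|)\le\|f\|$ for all $f$. Let $\mu_i$ be the restriction of $|\mu|$ to $I_i$. It is not zero, because $\mu(f_i)>0$. Put
$$e=\sum(-1)^ic_if_i,\qquad \mu'=\sum(-1)^i\mu_i .$$
Then $\|e\|=1$ and $\mu'\in\partial(e)$.

There is a nontrivial relation $\sum a_i\mu_i=0$ on $\Pi$. The $a_i$ are nonzero and alternate in sign. Otherwise some $p\in\Pi$ without zeros on the intervals would satisfy $a_ip\ge0$ on each $I_i$, and $\sum a_i\mu_i(p)$ would be positive. Let $\omega\in C$ be positive and equal to $|a_i|$ on $I_i$. Then $\mu'$ annihilates $\omega\Pi$, so $e\perp\omega\Pi$, and $e\in A$ by (d). The function $h=(-1)^ic_if_i-e$ lies in $Z$, so $c_i=\|e+h\|\ge1$. Therefore $1\le\|\sum f_i\|\le\|g\|=1$, as asserted.

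If $f$ and $f'$ are supported in two disjoint closed intervals, we may place $n-1$ further functions in the gap between them. The assertion and monotonicity then give $\|f+f'\|=\max(\|f\|,\|f'\|)$. By induction the same holds for any finite number of disjoint closed intervals.

Define $W(x)=\inf\{\|g\|:g\in C,\ |g(x)|>1\}$. This function is bounded and upper semicontinuous, and $W|f|\le\|f\|$. It remains to show that $\|f\|\le1$ when $W|f|<1$ everywhere. In that case each point has a neighborhood on which $|f|<|g|$ for some $g$ with $\|g\|\le1$. Partition $[0,1]$ into finitely many closed intervals, each lying in such a neighborhood. Choose the points of division so that they are not atoms of a fixed $\mu\in\partial(f)$. Let $\theta_k\in C$, $0\le\theta_k\le1$, vanish near these points and tend to $1$ at all other points. By the preceding paragraph $\|\theta_kf\|\le1$. Hence $\|f\|=\mu(f)=\lim\mu(\theta_kf)\le1$.
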